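# An elementary proof of Eicker's limit theorem for the studentized empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations from a continuous distribution, Eicker proved that the supremum of the studentized empirical process between the sample extremes has, after normalization, an extreme value limit law. His argument depends on the Darling–Erdős theorem. We give a short proof that uses neither that theorem nor any Gaussian process. Wald's identity for sums of exponential variables is integrated against a power of its parameter. This shows that the logarithm of the time needed to cross a high square-root boundary is asymptotically exponential, and one algebraic identity transfers the result to the empirical process. Jaeschke's theorem and the two-sided versions follow with little further work.

## 0. Introduction

Consider independent observations $X_1,\dots,X_n$ with a common continuous distribution function (df) $F$. Write $X_{1n}\le\dots\le X_{nn}$ for the order statistics and put $F_n(u):=n^{-1}\sum_{i}1(X_i<u)$. The studentized and the standardized empirical processes are

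$$\hat V_n(u):=\frac{\sqrt n\,(F_n(u)-F(u))}{\sqrt{F_n(u)(1-F_n(u))}},\qquad V_n(u):=\frac{\sqrt n\,(F_n(u)-F(u))}{\sqrt{F(u)(1-F(u))}}.$$

The limit law of the supremum of $\hat V_n$ is the main theorem of Eicker [4], and that of $V_n$ is due to Jaeschke [6]. The purpose of this note is to prove these known results by simpler means.

The earlier proofs known to us all pass through the extremes of a Gaussian process. Eicker uses Kolmogorov's theorem and the theorem of Darling and Erdős [3] on maxima of normalized sums. Jaeschke [6] uses strong invariance theorems, and Csörgő, Csörgő, Horváth and Mason [2] use a weighted approximation by Brownian bridges. The Darling–Erdős theorem itself combines a limit theorem for the Ornstein–Uhlenbeck process with an invariance argument. Khoshnevisan, Levin and Shi [7] shortened the first part by excursion theory, and Shorack [11] shortened the second by embedding in Brownian motion.

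The proof below needs neither part. It obtains the limit law, with its constant, from Wald's identity [12] for the exponential random walk and one application of dominated convergence. The negligible ranges are all handled by a single fourth-moment bound.

Several ideas are borrowed. Shepp [10] and Novikov [8] integrated exponential martingales against powers of the parameter to find the moments of Brownian passage times over square-root boundaries; theirs is the closest earlier method. General mixtures were studied by Robbins and Siegmund [9], and related identities for processes with jumps by Borovkov and Novikov [1]. Deriving an exponential limit from the transform of a passage time is classical for the Ornstein–Uhlenbeck process (cf. [3]). The reduction to two independent exponential walks, one for each tail, is Eicker's and is condensed here into (2.7). What we add is to apply the Shepp–Novikov integration directly to these walks, with the exponent and the range of the parameter both of order $1/\log n$. On that scale the overshoot and the non-normality of the steps are negligible at once.

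## 1. Results

Throughout, $n$ is large and limits are taken as $n\to\infty$. For $t\in\mathbb R$ put

$$L:=\log n,\qquad a_n:=(2\log L)^{1/2},\qquad b_n:=2\log L+\tfrac12\log\log L,\qquad t_n:=\frac{b_n+t}{a_n},$$

$$\lambda:=\frac{e^{-t}}{2\sqrt\pi},\qquad D(t):=e^{-\lambda}.$$

These are the $t_n$ and $D$ of [4], and the three theorems are numbered as they are there.

**Theorem 1** [4]. *If $X_1,\dots,X_n$ are i.i.d. with continuous df $F$, then for every $t\in\mathbb R$ and each of the two signs,*

$$P\Big(\sup_{X_{1n}<u<X_{nn}}\big(\pm\hat V_n(u)\big)<t_n\Big)\to D(t)^2. \tag{1.1}$$

The core of the proof is the following proposition. For $c=1$ it is the one-sided Darling–Erdős theorem for exponential summands.

**Proposition 1.** *Let $Y_1,Y_2,\dots$ be independent standard exponential variables, $Z_k:=Y_1+\dots+Y_k$ and $Z_0:=0$. Fix $t\in\mathbb R$ and $\sigma\in\{1,-1\}$, and put*

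$$S_k:=\sigma(Z_k-k),\qquad \tau:=\inf\{k\ge1:S_k\ge t_n\sqrt k\}.$$

*Then $P(\tau>n^c)\to D(t)^c$ for every $c>0$.*

The two companion theorems are not needed for Theorem 1 and are proved at the end.

**Theorem 2** [6]. *In the setting of Theorem 1, the limit (1.1) also holds for $V_n$, with the supremum taken either over $X_{1n}<u<X_{nn}$ or over $\{u:0<F(u)<1\}$.*

**Theorem 3** [4]. *In the same setting let $U_{kn}:=F(X_{kn})$ and $U^*_{kn}:=(U_{kn}-EU_{kn})(\operatorname{Var}U_{kn})^{-1/2}$. If $M_n$ is any one of*

$$\sup_{X_{1n}<u<X_{nn}}|\hat V_n(u)|,\qquad \sup_{X_{1n}<u<X_{nn}}|V_n(u)|,\qquad \max_{1\le k\le n}|U^*_{kn}|,$$

*then $P(M_n<t_n)\to D(t)^4$ for every $t\in\mathbb R$.*

**Remark 1.** Theorem 5 of [4], which is neither proved nor used there, has the exponent $c^2$ where Proposition 1 has $c$. The exponent $c$ agrees with the Darling–Erdős theorem, since replacing $n$ by $n^c$ changes $t_n^2/2$ by $\log c+o(1)$.

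## 2. Tools and proofs

Besides the law of large numbers we use three textbook facts (see [5] for the first two).

- The order statistics of $n$ independent uniform variables on $(0,1)$ have the joint law of $(Z_k/Z_{n+1})_{1\le k\le n}$.
- For laws on $[0,1]$, convergence of all moments to those of a given law implies weak convergence to it.
- Doob's inequality: $E\max_{k\le m}S_k^4\le(4/3)^4ES_m^4$ for a martingale $(S_k)$.

For a supremum $M_n$, the assertion that $P(M_n<t_n)\to D(t)^j$ for all $t$ means that $a_nM_n-b_n\to_d D^j$. We then say that $M_n$ *has limit law* $D^j$. Two operations preserve this property:

(A) adding or deleting terms that are uniformly $o_P(a_n)$, because $t_n\sim a_n$;

(B) changing the terms by amounts that are uniformly $o_P(1/a_n)$, by Slutsky's lemma.

Put $K:=\{k\in\mathbb N:L^3<k\le n/L\}$.

**Lemma 2.1.** *For the walk of Proposition 1,*

$$\max_{1\le k\le n}\frac{|S_k|}{\sqrt k}=O_P(L^{1/4}),\qquad \max_{1\le k\le n,\ k\notin K}\frac{|S_k|}{\sqrt k}=O_P\big((\log L)^{1/4}\big)=o_P(a_n).$$

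*Proof.* Since $ES_m^4=3m^2+6m$, Doob's inequality bounds $E\max_{2^j\le k<2^{j+1}}S_k^4/k^2$ by a constant independent of $j$. The first range of $k$ meets $O(L)$ such blocks and the second meets $O(\log L)$. Sum over the blocks and apply Markov's inequality. ∎

From now on write $z:=t_n$, fix $p>0$ and put $s:=2p/L$. We have $z\sim a_n$ and $z^2/2=\log L+\frac12\log\log L+t+o(1)$, so

$$\sqrt{2\pi}\,s\,z^{-1}e^{z^2/2}\to p/\lambda. \tag{2.1}$$

**Lemma 2.2.** *If $\eta=\eta_n$ and $r=r_n$ satisfy $|\eta|\le1/L$ and $\sqrt L\le r\le\infty$, then*

$$I(\eta,r):=\int_0^r e^{zy-(1-\eta)y^2/2}\,s y^{s-1}\,dy\to1+p/\lambda.$$

*Proof.* On $[0,1]$ the exponential lies between $1$ and $e^{zy}\le1+ye^z$. This part of the integral therefore lies between $1$ and $1+se^z$, and $se^z\to0$ because $z=o(\log L)$.

With $y=z+x$ the remaining part becomes

$$s z^{s-1}e^{z^2/2}\int_{1-z}^{r-z}e^{-x^2/2+\eta(z+x)^2/2}\Big(\frac z{z+x}\Big)^{1-s}dx.$$

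The limits of integration tend to $-\infty$ and $+\infty$, and the integrand tends to $e^{-x^2/2}$. It is at most $(1+|x|)e^{1-x^2/4}$, because $\eta(z+x)^2/2\le(z^2+x^2)/L$ and because $z/(z+x)\le1+|x|$ when $z+x\ge1$. So the integral tends to $\sqrt{2\pi}$. Now use (2.1) and $z^s\to1$. ∎

**Proof of Proposition 1.** (1) For $0<\theta\le1/L$ let

$$\psi(\theta):=\log Ee^{\theta S_1}=\sum_{j\ge2}\frac{(\sigma\theta)^j}{j},\qquad\text{so that}\qquad\Big|\psi(\theta)-\frac{\theta^2}2\Big|\le\frac{\theta^2}{2L}. \tag{2.2}$$

Let $P_\theta$ be the law under which the $Y_i$ are independent exponentials with mean $(1-\sigma\theta)^{-1}$. Its likelihood ratio with respect to $P$, based on $Y_1,\dots,Y_k$, is $e^{\theta S_k-k\psi(\theta)}$. Under $P_\theta$ the walk has drift $\theta/(1-\sigma\theta)>0$, so $\tau$ is a.s. finite by the law of large numbers. This gives Wald's identity

$$\sum_{k\ge1}E\big[e^{\theta S_k-k\psi(\theta)};\,\tau=k\big]=P_\theta(\tau<\infty)=1. \tag{2.3}$$

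(2) On $\{\tau=k\}$ write $S_k=z\sqrt k+R$ with $R\ge0$. If $\sigma=-1$, the steps are at most $1$, so $R\le1$. If $\sigma=1$, then $\tau=k$ means that $\tau\ge k$ and that $Y_k$ is at least the positive number $1+z\sqrt k-S_{k-1}$. By lack of memory, the excess $R$ is then conditionally standard exponential. In both cases $1\le E[e^{\theta R}\mid\tau=k]\le(1-\theta)^{-1}$, and (2.3) yields

$$1-\theta\le\sum_{k\ge1}P(\tau=k)\,e^{\theta z\sqrt k-k\psi(\theta)}\le1. \tag{2.4}$$

(3) Integrate (2.4) over $0<\theta\le1/L$ against $s\theta^{s-1}d\theta$, whose total mass is $L^{-s}\to1$. Substituting $y=\theta\sqrt k$ in the $k$th term, we get

$$\sum_{k\ge1}P(\tau=k)\,k^{-p/L}J_k\to1,\qquad J_k:=\int_0^{\sqrt k/L}e^{zy-k\psi(y/\sqrt k)}\,sy^{s-1}\,dy. \tag{2.5}$$

By (2.2), $J_k\le I(1/L,\infty)$ for all $k$, and $J_k\ge I(-1/L,\sqrt L)$ for $k>L^3$. By Lemma 2.2 the $J_k$ are thus uniformly bounded and tend to $1+p/\lambda$ uniformly in $k>L^3$. Also $P(\tau\le L^3)\to0$ by Lemma 2.1. Hence (2.5) gives

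$$E\,\tau^{-p/L}\to\frac{\lambda}{\lambda+p}=\int_0^1x^p\,d(x^\lambda)\qquad(p>0),$$

where $\tau^{-p/L}:=0$ if $\tau=\infty$. So all moments of $\tau^{-1/L}\in[0,1]$ converge to those of the df $x^\lambda$. Therefore

$$P(\tau>n^c)=P(\tau^{-1/L}<e^{-c})\to e^{-c\lambda}.\qquad∎$$

**Proof of Theorem 1.** (1) The $U_{kn}=F(X_{kn})$ are uniform order statistics. For $1\le k<n$ put

$$w_k:=\sqrt{k(n-k)/n},\qquad W_k:=\frac{k-nU_{kn}}{w_k},\qquad W_k':=\frac{k-nU_{k+1,n}}{w_k}.$$

Between $X_{kn}$ and $X_{k+1,n}$ we have $F_n=k/n$, and $\hat V_n$ decreases continuously from $W_k$ to $W_k'$. Thus, over $X_{1n}<u<X_{nn}$,

$$\sup\hat V_n=\max_kW_k,\qquad\sup(-\hat V_n)=\max_k(-W_k'). \tag{2.6}$$

Reflecting the uniform sample about $\frac12$ turns $W_k$ into $-W'_{n-k}$. The two maxima therefore have the same law, and it suffices to treat the first.

(2) We may take $U_{kn}=Z_k/Z_{n+1}$. Put

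$$A_k:=\frac{k-Z_k}{\sqrt k},\qquad B_k:=\frac{Z_n-Z_{n-k}-k}{\sqrt k}\qquad(1\le k\le n).$$

These sequences have the law of $(S_k/\sqrt k)_{k\le n}$ with $\sigma=-1$ and $\sigma=1$ respectively. By Proposition 1 with $c=1$, Lemma 2.1 and (A), both $\max_{k\in K}A_k$ and $\max_{k\in K}B_k$ have limit law $D$. They depend on disjoint sets of the $Y_i$, so the larger of the two has limit law $D^2$.

(3) For $1\le k<n$ we have the identity

$$\frac{Z_{n+1}}n\,W_k=\sqrt{1-\frac kn}\;A_k+\sqrt{\frac kn}\,\Big(B_{n-k}+\frac{Y_{n+1}}{\sqrt{n-k}}\Big), \tag{2.7}$$

since both sides equal $(kZ_{n+1}-nZ_k)/\sqrt{nk(n-k)}$. Here $Z_{n+1}/n=1+O_P(n^{-1/2})$. If $k\in K$, the two coefficients on the right are within $L^{-1/2}$ of $1$ and $0$ respectively. If $n-k\in K$, they are within $L^{-1/2}$ of $0$ and $1$, and $n-k>L^3$. Lemma 2.1 therefore gives, uniformly in $k$,

$$W_k=\begin{cases}A_k+O_P(L^{-1/4})&\text{if }k\in K,\\ B_{n-k}+O_P(L^{-1/4})&\text{if }n-k\in K,\\ o_P(a_n)&\text{otherwise.}\end{cases} \tag{2.8}$$

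Since $L^{-1/4}=o(1/a_n)$, step (2) together with (A) and (B) shows that $\max_kW_k$ has limit law $D^2$. ∎

This completes the proof of the main theorem. For the two companions, call $k$ *active* if $k\in K$ or $n-k\in K$, and call $u\in(X_{1n},X_{nn})$ active if $k=nF_n(u)$ is. For active $k$ we have $w_k^2\ge L^3/2$. Since $W_k'\le\hat V_n(u)\le W_k$, it follows from (2.8), Lemma 2.1 and reflection that

$$\sup_{X_{1n}<u<X_{nn}}|\hat V_n(u)|=O_P(L^{1/4}),\qquad\sup_{u\text{ inactive}}|\hat V_n(u)|=o_P(a_n). \tag{2.9}$$

**Proof of Theorem 2.** On $(X_{1n},X_{nn})$ we have $V_n=\rho\hat V_n$, where $\rho:=\big(F_n(1-F_n)/(F(1-F))\big)^{1/2}$. As $x(1-x)$ has Lipschitz constant $1$ on $[0,1]$,

$$|\rho^{-2}-1|\le\frac{|F_n-F|}{F_n(1-F_n)}=\frac{|\hat V_n|}{w_k}.$$

By (2.9), then, $V_n-\hat V_n=O_P(1/L)$ uniformly over the active $u$.

On all of $(X_{1n},X_{nn})$ we have $F_n/F\le n^{-1}Z_{n+1}\sup_{k\ge1}k/Z_k$, which is $O_P(1)$ by the strong law. By reflection, $(1-F_n)/(1-F)$ is uniformly $O_P(1)$ too. So $\sup\rho=O_P(1)$, and $V_n=o_P(a_n)$ uniformly over the inactive $u$.

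For $u\le X_{1n}$ with $F(u)>0$ we have $V_n(u)^2\le nU_{1n}/(1-U_{1n})=O_P(1)$, and the range $u>X_{nn}$ is symmetric. The point $u=X_{nn}$ is covered by left continuity. By (A) and (B), a limit law for the supremum of $\hat V_n$, $-\hat V_n$ or $|\hat V_n|$ thus carries over to $V_n$, $-V_n$ or $|V_n|$ respectively, on either range. ∎

**Proof of Theorem 3.** (1) Repeat the proof of Proposition 1 with $\tau:=\inf\{k\ge1:|S_k|\ge z\sqrt k\}$. Identity (2.3) is unchanged. Given $\tau=k$ and the sign of $S_k$, the overshoot $R=|S_k|-z\sqrt k$ is again either at most $1$ or standard exponential, so $e^{\pm\theta R}$ has conditional mean $1+O(\theta)$, uniformly in $k$ and $n$. Thus (2.5) holds with one change: on $\{\tau=k,\,S_k<0\}$ the factor $J_k$ becomes the integral $J_k^-$ having $-z$ in place of $z$. By (2.2),

$$J_k^-\le\int_0^\infty e^{-zy}sy^{s-1}dy=\Gamma(1+s)z^{-s}\to1\qquad\text{for all }k,$$

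$$J_k^-\ge\int_0^1\big(1-(z+1)y\big)sy^{s-1}dy\ge1-(z+1)s\to1\qquad\text{for }k>L^3.$$

Lemma 2.1 still gives $P(\tau\le L^3)\to0$. With $m_\pm:=E[\tau^{-p/L};\,\tau<\infty,\,\pm S_\tau>0]$ we obtain

$$(1+p/\lambda)\,m_++m_-\to1.$$

The walk $-S$ gives the same relation with $m_+$ and $m_-$ interchanged. Adding the two, we find $E\tau^{-p/L}\to2\lambda/(2\lambda+p)$. As before, it follows that $\max_{k\le n}|S_k|/\sqrt k$ has limit law $D^2$.

(2) By Lemma 2.1 and (A), the independent variables $\max_{k\in K}|A_k|$ and $\max_{k\in K}|B_k|$ each have limit law $D^2$. By (2.8), the maximum of $|W_k|$ over the active $k$ has limit law $D^4$. Since $\max_{i\le n}Y_i=O_P(L)$, we have uniformly over the active $u$

$$0\le W_k-\hat V_n(u)\le W_k-W_k'=\frac{nY_{k+1}}{Z_{n+1}w_k}=O_P(L^{-1/2}).$$

With (2.9), (A) and (B), this proves the assertion for $|\hat V_n|$. The proof of Theorem 2 transfers it to $|V_n|$.

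(3) For sample size $n-1$ take $U_{k,n-1}=Z_k/Z_n$, which has mean $k/n$ and variance $k(n-k)/(n^2(n+1))$. Then $-U^*_{k,n-1}Z_n/\sqrt{n(n+1)}$ equals the right side of (2.7) with the $Y_{n+1}$ term deleted. So (2.8) holds with $-U^*_{k,n-1}$ in place of $W_k$, and $a_n\max_k|U^*_{k,n-1}|-b_n\to_dD^4$. Since $a_n(t_n-t_{n-1})\to0$, the last assertion follows. ∎
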